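# The arithmetic of minimal Voronoi covers

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper examines which numbers are needed to teach a planar tessellation exactly to the nearest neighbor algorithm. A Voronoi cover of a tessellation $T$ is a set of points whose Voronoi diagram contains the edges of $T$. Heath and Kasif showed that minimizing its size is NP-hard. We ask "If the vertices of $T$ are rational, can a smallest cover be chosen rational?" In general it cannot. We convert any system of integer polynomial equations into a rational tessellation $T$ and an integer $k$ such that, over every subfield of the reals, the system is solvable exactly when $T$ has a cover of $k$ points. Consequently the Voronoi cover problem is $\exists\mathbb R$-complete, and smallest covers can require any real algebraic number. The problem for rational points is equivalent to Hilbert's tenth problem over $\mathbb Q$, which recent preprints show to be undecidable.

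We also bound the price of rational coordinates. For tessellations with rational vertices and bounded edges, it is at most a factor of eight in the number of points, and a constant factor greater than one is sometimes unavoidable.

## 1. Introduction

The nearest neighbor algorithm gives a query the label of the closest stored example, so the concepts it represents are unions of Voronoi cells. In the helpful teacher model (see Salzberg et al. [14]), a teacher who knows a concept conveys it with as few examples as possible. When the concept is a tessellation and no error is allowed, the examples must form a Voronoi cover.

Heath and Kasif [10] proved that finding a smallest cover is NP-hard. They also showed that a cover with one point per region, if there is one, can be found by linear programming. In that case a rational tessellation has a rational smallest cover, and the teacher can write the examples down. This raises the question "Can the best set of examples always be written down?"

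We show that, once regions may be subdivided, the coordinates of a smallest cover can be forced to solve any system of integer polynomial equations (Theorem 4.3). This strengthens NP-hardness to completeness for $\exists\mathbb R$, the class of problems reducible in polynomial time to the existential theory of the reals. Since the construction uses only rational operations, it also makes the problem for rational examples equivalent to Hilbert's tenth problem over $\mathbb Q$. All of the difficulty in our instances comes from exactness: $k$ rational examples always suffice if any positive error area is permitted. On the positive side, we show that any cover can be replaced by a rational one at most eight times as large (Theorem 5.1).

Other work on covers has concentrated on their size. Aloupis et al. [4] construct covers from circles centered on the edges, and Bishop [7] proved that $O(n^{2.5})$ points cover any plane straight-line graph with $n$ vertices. Results of our type go back to Mnëv [11] for point configurations, and Sturmfels [16] connected such realization problems to Hilbert's tenth problem over $\mathbb Q$. The closest analogue is due to Adiprasito, Padrol and Theran [3], who proved universality for Delaunay subdivisions of a given combinatorial type in unbounded dimension. In the plane, that realization problem is solvable in polynomial time (Rivin [13]).

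## 2. Problem definition

Throughout, a *tessellation* $T$ is a subdivision of the plane by finitely many bounded edges with rational endpoints. Every edge separates two different regions, and collinear edges do not meet at a vertex of degree two. Regions are open, and need not be convex or simply connected.

A finite set $P$ of *sites* is a *Voronoi cover* of $T$ if every point on an edge of $T$ has at least two nearest sites. The interior of each Voronoi cell then lies in one region of $T$. We write $c(T)$ for the least size of a cover and, following [10], call a cover of that size *minimal*. A cover is *over* a field $F\subseteq\mathbb R$ if $P\subset F^2$. We write $c_{\mathbb Q}(T)$ for the least size of a cover over $\mathbb Q$. The *Voronoi cover problem* asks whether $c(T)\le k$.

We use two simple facts. First, if $p$ is at least as close as $q$ to both ends of a segment, then it is at least as close to every point of the segment. The second is the reflection property used in [10].

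**Lemma 2.1.** *Let $P$ be a cover, let $e$ be an edge between regions $A$ and $B$, and let $x\in e$. Among the sites nearest to $x$ there are one in $A$ and one in $B$ that are reflections of each other in the line of $e$.*

**Proof.** Finitely many closed Voronoi edges cover $e$, and those that meet $e$ in a single point are redundant. So $x$ lies on a Voronoi edge that overlaps $e$ in a segment. Take the sites of the two cells along that edge. ∎

## 3. Circle networks

Our reduction passes through an intermediate problem, in which every constraint keeps a point out of a circle.

A *signal* is a real variable $t$ together with a rational vector $d$, its *velocity*. Its *displacement* is $td$. A signal is *standard* if $d=(1,0)$. It is *idle* if $d=0$, in which case we fix $t=0$.

A *test* has positive rational parameters $a,R$ with $R^2=a^2+1$ and $R\ge9$, and it has three ports. Each port reads the displacement of a signal, after multiplying each coordinate by a prescribed sign. In a *transposed* test, the two coordinates of every reading are also exchanged. The readings $u_p,u_q,u_s$ determine the points
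$$p=(-a,-1)+u_p,\qquad q=(a,-1)+u_q,\qquad s=(0,R)+u_s .$$
The test *passes* if $s$ is on or outside the circle through $p$ and $q$ that is centered on the $x$-axis. Only small readings will occur. If $p=(x_p,-1)$, $q=(x_q,-1)$ and $s=(x,y)$, the condition is
$$(x-x_p)(x-x_q)+y^2-1\ \ge\ 0. \tag{1}$$

A *network* is a collection of signals and tests, and a *solution* is an assignment of values that passes all tests. A network is *planar* if its bipartite incidence graph is planar.

A network *implements* a relation among some of its signals, the *terminals*, if two conditions hold:

- Every sufficiently small solution satisfies the relation.
- Every sufficiently small tuple that satisfies the relation extends to a solution. The extension is given by fixed rational functions over $\mathbb Q$ that are defined and vanish at the origin.

An implementation is *planar* if it can be drawn without crossings and with its terminals on the outer face. Implementations can be composed.

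### 3.1. Changing the velocity

Write $d\sim d'$ if the relation $t=t'$ has a planar implementation whose terminals have velocities $d$ and $d'$.

**Lemma 3.1.** *We have $d\sim d'$ for all nonzero rational vectors $d,d'$.*

**Proof.** The relation $\sim$ is symmetric and transitive. If $d\sim d'$, then $\rho d\sim\rho d'$ for every rational $\rho\ne0$, by scaling all velocities. Also $d\sim-d'$, by reversing the signs at the ports that read the second terminal.

Let $m\ne1$ be a rational number in $[9/10,10/9]$, and put
$$a=\frac{2m}{|1-m^2|},\qquad R=\frac{1+m^2}{|1-m^2|}.$$
These are valid parameters. Given $d=(d_1,d_2)$ with $d_2\ne0$, let $\lambda=d_1-d_2/m$ and $\mu=d_1+d_2m$. Then $a(\mu-\lambda)=2Rd_2$ and $d_1(\lambda+\mu)=|d|^2+\lambda\mu$. So for the readings $u_p=(\lambda t,0)$, $u_q=(\mu t,0)$, $u_s=\tau d$, the left side of (1) factors as
$$(\tau-t)\,\bigl(2Rd_2+|d|^2\tau-\lambda\mu t\bigr).$$
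For small values, the test therefore says $d_2(\tau-t)\ge0$. A second test, with all signs reversed, says $d_2(\tau-t)\le0$. The pair is equivalent to $\tau=t$.

First take $d=(1,m)$. Then $\lambda=0$, so the $p$-ports can read idle signals, and we obtain $(1,m)\sim(1+m^2,0)$. Transposed tests with $1/m$ in place of $m$ give $(1/m,1)\sim(0,1+m^{-2})$. Scaling and combining the two relations yields $(m,0)\sim(0,1)$.

This holds for every admissible $m$. Hence the multiplicative group of rationals $\rho$ with $(1,0)\sim(\rho,0)$ contains all rationals near $1$. It also contains $-1$, so it contains every nonzero rational.

Now take any $d$ with $d_2\ne0$, and let $t$ be standard. Give the $p$- and $q$-ports of the two tests private signals with velocities $(\lambda,0)$ and $(\mu,0)$. Tie those that are not idle to $t$, using the horizontal case. Drawing the two tests side by side between $t$ and $\tau$ shows that $(1,0)\sim d$. ∎

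From now on, our variables are standard signals. By Lemma 3.1 we can supply any port with $td$, for any variable $t$ and any rational vector $d$. We can also implement $t'=\rho t$ for rational $\rho\neq0$, since a signal with velocity $(\rho,0)$ and value $t$ is the same thing as a standard signal with value $\rho t$.

### 3.2. Products and crossings

Fix one pair of parameters $a,R$, and write $\hat t=1+t$. These numbers are positive for small $t$.

Supply a test with $u_p=\alpha(-a,-1)$, $u_q=\beta(a,-1)$ and $u_s=\gamma(0,R)$. Its circle contains $p=-\hat\alpha(a,1)$ and the reflection $\hat\beta(a,1)$ of $q$. The chord between these points passes through the origin, so the circle meets the $y$-axis where $y^2=R^2\hat\alpha\hat\beta$. The test therefore says
$$\hat\alpha\hat\beta\le\hat\gamma^{\,2}. \tag{2}$$
With an idle $s$-port, it says $\hat\alpha\hat\beta\le1$.

Next supply a test with $u_p=\alpha(-2a,0)$, $u_q=\beta(2a-2R,0)$ and $u_s=\alpha(-a,a)$. The left side of (1) becomes
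$$a\hat\alpha\,\bigl(2(R-a)\beta-a\hat\alpha\bigr)+(R+a\alpha)^2-1=2a(R-a)(\hat\alpha\hat\beta-1).$$
This test says $\hat\alpha\hat\beta\ge1$. Together, the last two tests give a planar implementation of inversion, $\hat\alpha\hat\beta=1$. Building inversion from two opposite inequalities is a device of Abrahamsen, Adamaszek and Miltzow [2].

By inverting some of the inputs of (2), we obtain planar implementations of each of
$$\hat\zeta\le\hat\alpha\hat\gamma^{\,2}\qquad\text{and}\qquad\hat\zeta\ge\hat\alpha\hat\gamma^{\,2}. \tag{3}$$

These inequalities let two variables cross. Place $\alpha,\gamma,\alpha',\gamma'$ in this cyclic order around $\zeta$, and put one of the following in each of the four sectors:
$$\hat\alpha\hat\gamma^{\,2}\le\hat\zeta,\qquad \hat\alpha'\hat\gamma^{\,2}\ge\hat\zeta,\qquad \hat\alpha'(\hat\gamma')^2\le\hat\zeta,\qquad \hat\alpha(\hat\gamma')^2\ge\hat\zeta .$$
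The first and third left sides have the same product as the second and fourth. So all four inequalities are equalities, and $\alpha=\alpha'$, $\gamma=\gamma'$. Conversely, such values extend by $\hat\zeta=\hat\alpha\hat\gamma^{\,2}$. This is a version for inequalities of the additive crossover of Dobbins et al. [8].

Any system of inequalities (3) can now be made planar. Draw its incidence graph with polynomially many crossings and replace each crossing by a crossover, introducing copies of the variables along the edges. In particular, we may use the equation $\hat\zeta=\hat\alpha\hat\gamma^{\,2}$ freely.

### 3.3. Polynomial equations

With an auxiliary variable $\xi$, impose
$$1+\alpha=(1+\xi)\,\hat\gamma^{\,2},\qquad 1+\zeta/2=(1+\xi/2)\,\hat\gamma^{\,2}.$$
The first equation determines $\xi$ rationally. Subtracting it from twice the second shows that we have implemented
$$\zeta=\alpha+g(\gamma),\qquad\text{where } g(\gamma)=2\gamma+\gamma^2 .$$
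Taking $\alpha=-2\gamma$ gives squaring. The two equations $\zeta'=\alpha+g(\beta/4)$ and $\zeta'=\zeta+g(-\beta/4)$ give addition, $\zeta=\alpha+\beta$.

Let $\Sigma$ be a system of polynomial equations with integer coefficients. By naming intermediate results and using $(x+y)^2=x^2+y^2+2xy$, we may assume that each equation has the form $x_i=1$, $x_i+x_j=x_l$ or $x_i^2=x_l$. To make solutions small, introduce a variable $w$, think of $y_i$ as $wx_i$, and replace these equations by
$$y_i=w,\qquad y_i+y_j=y_l,\qquad (w+y_l)^2=w^2+y_l^2+2y_i^2,$$
respectively. A solution with $w>0$ gives the solution $x_i=y_i/w$ of $\Sigma$. Conversely, a solution of $\Sigma$ gives a solution for every rational $w>0$, and all values tend to zero with $w$.

The network for these equations is assembled from a fixed finite list of implementations, so a single meaning of "sufficiently small" serves for all of them. We have proved the following.

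**Lemma 3.2.** *There are a rational $\varepsilon>0$ and a finite list of velocities and test parameters with the following property. Given $\Sigma$, we can construct in polynomial time a planar network that uses only this list and has a distinguished standard signal $w$, such that for every field $F\subseteq\mathbb R$:*

1. *If the network has a solution in $F$ with $w>0$ and all values in $(-\varepsilon,\varepsilon)$, then $\Sigma$ has a solution in $F$.*
2. *If $\Sigma$ has a solution in $F$, then the network has solutions in $F$ with $w>0$ and all values arbitrarily close to zero.*

We decrease $\varepsilon$ so that $\varepsilon\le1/4$ and $\varepsilon\|d\|_\infty\le1/4$ for every listed velocity $d$.

## 4. Construction

We begin with an informal description. Each signal becomes a tree of small rectangles, called a track. The budget $k$ allows only one site per rectangle, so all the sites of a track move together. Two caps confine this motion to a short segment. Each test becomes a long rectangle that receives one site from each of two tracks. These sites can cover its top side only if a site of a third track stays out of a certain circle.

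### 4.1. Track gadget

The track is a branching form of the connector of Heath and Kasif [10]. Take a tree drawn with horizontal and vertical segments. Its leaves, bends and branch points divide it into *runs*. Every run has length at least $24$. Runs without a common endpoint, whether in the same track or not, are at distance at least $10$ in the maximum norm.

Mark *stations* along each run, including its two ends. The gaps between consecutive stations lie in $[2,3]$, and the first three and last three gaps equal $2$. The *box* of a station is the axis-parallel rectangle that extends halfway to each neighboring station, and to distance $1$ in each direction with no neighbor. The box at the end of a run is thus a $2\times2$ square.

Suppose that each box holds one site, and that sites in adjacent boxes are reflections in their common side. The *offset* of a site is its position relative to its station. A horizontal step reverses the first coordinate of the offset, and a vertical step reverses the second.

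On a run of length $L$, the middle part can be cut into $n$ equal gaps for any integer $n$ with $(L-12)/3\le n\le(L-12)/2$. Since $L\ge24$, both parities are available. So on any path containing a horizontal and a vertical run, we can choose both signs freely.

### 4.2. Cap gadget

A cap subdivides the box at a leaf. Choose coordinates in which this box is $[-1,1]^2$ and its run leaves to the left. Let $d=(d_1,d_2)$ be a nonzero rational vector with $|d_2|\le d_1$. Let $\delta\in\{0,\varepsilon\}$ and $v=\delta d$, where $\|v\|_\infty\le1/4$. Cut the box along the three rays from $v$ with directions
$$(-1,2),\qquad(d_1,-d_2),\qquad(-1,-2).$$
This gives three convex pieces. The *left piece* has the whole left side of the box on its boundary, and its site serves as the site of the box.

Measure angles around $v$. Let $\psi\in[-45^\circ,45^\circ]$ be the angle of $d$, and let $\theta\approx116.6^\circ$ be the angle of $(-1,2)$. Reflection in the lines of the three rays, in turn, acts on angles by
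$$\omega\ \mapsto\ 2\theta-\omega\ \mapsto\ \omega-2\theta-2\psi\ \mapsto\ 2\psi-\omega .$$
The composition is reflection in the line $\mathbb Rd$. This constraint at a vertex of degree three is familiar from Ash and Bolker [5]. Thus, if each piece holds one site and adjacent sites are reflections, the site of the left piece is $td$ for some $t<\delta$.

Conversely, let $t<\delta$ be close to zero. The point $td$ has angle $180^\circ+\psi$, and its two successive reflections have angles $\pm(2\theta-180^\circ)-\psi$. These three points lie inside the three pieces, one in each, and their Voronoi diagram consists of the three rays.

### 4.3. Test gadget

A test with parameters $a,R$ is represented by the *bar* $[-a-1,a+1]\times[-2,0]$. Three tracks have leaves at
$$(-a-2,-1),\qquad(a+2,-1),\qquad(0,R+2),$$
and their runs leave to the left, to the right and upward, respectively. The first two leaf boxes share a side with the bar.

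Reflect the site of each leaf box in the side that faces the bar. The resulting points are $p$, $q$ and $s$ of Section 3, and the readings are the offsets at the leaves, up to signs.

We keep all other runs out of the disk of radius $R+10$ about the origin, and we keep the disks of different tests disjoint. For a transposed test, we reflect the gadget in the line $y=x$.

### 4.4. Assembling the gadgets

Take the network of Lemma 3.2. Replace each signal vertex by a binary tree that has a branch to each of its ports and two additional leaves for caps. The result is a planar graph of maximum degree three. Such a graph has an orthogonal grid drawing of polynomial size, which can be found in polynomial time (see Tamassia and Tollis [17]).

Magnify the drawing, insert the gadgets at the test vertices, and reconnect the three incoming paths. If their cyclic order is wrong, reflect the gadget in a coordinate axis. This changes only the signs of the readings. On the way to each leaf, insert a detour with its own horizontal and vertical runs. Only finitely many local pictures occur, so a constant magnification provides all the required lengths and clearances.

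In each track, choose a root station outside these detours. Its offset represents the displacement of the signal. Choose the parities of the detours so that every port receives its prescribed signs.

For a signal with velocity $d\ne0$, let the runs into its caps be horizontal if $|d_1|\ge|d_2|$, and vertical otherwise. Choose the signs so that, in the coordinates of the two caps, the displacement $td$ appears as $td^*$ and $-td^*$, where $|d^*_2|\le d^*_1$. Build both caps from $d^*$ with $\delta=\varepsilon$. They impose $-\varepsilon<t<\varepsilon$.

There are two special cases. For the signal $w$, the second cap has $\delta=0$, so the caps impose $0<w<\varepsilon$. For an idle signal, we use caps with $\delta=\varepsilon$ and directions $(1,0)$ and $(1,1)$, which force the offset to be zero.

A *tile* is an undivided box or a piece of a cap. Let $T$ be the tessellation formed by the sides of all tiles and bars. The following open sets are its *slots*:

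1. Each tile.
2. The reflection of a tile in any side that it does not share with another tile.
3. For each bar, the four rectangles $I\times J$, where $I$ is $(-a-1,-a+2)$ or $(a-2,a+1)$, and $J$ is $(0,2)$ or $(-4,-2)$.

Along a run, the slots of the second kind form a row on each side of the boxes. At an inner corner of a bend or branch point, two of them are the same square, and we count it once. Otherwise the slots are pairwise disjoint, by the spacing rules. Let $k$ be the number of slots.

**Lemma 4.1.** *Every cover of $T$ has a site in every slot. Suppose that a cover over $F$ has exactly one site in each slot and no further sites in the bars. Then the network has a solution in $F$ with $w>0$ and all values in $(-\varepsilon,\varepsilon)$.*

**Proof.** By Lemma 2.1, every slot of the first two kinds contains a site. For the third kind, consider a corner of a bar. It is also a corner of a $2\times2$ tile, so its nearest sites are at distance less than $3$. Apply Lemma 2.1 to the long side of the bar at this corner. One of the two sites is in the bar, so the other is in the slot.

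Now assume the second hypothesis. By Lemma 2.1, the reflection of the site of a tile in any of its sides is again a site. So offsets propagate as in Section 4.1. By Section 4.2, each root offset has the form $td$, with $t\in F$ in the stated range.

The only sites in a bar are $p$ and $q$. By Lemma 2.1, every point of its top side has one of them as a nearest site. The left end is closer to $p$ and the right end is closer to $q$, so some point $z$ of the top side has both as nearest sites. The site $s$ is no closer to $z$, which means that the test passes. ∎

**Lemma 4.2.** *Every sufficiently small solution of the network in $F$ with $w>0$ gives a cover of $T$ over $F$ with $k$ sites.*

**Proof.** Give each root the displacement of its signal as offset, and fill the other slots by reflection. The slots of the third kind receive the reflections of $p$ and $q$ in the long sides of the bar. The prescriptions agree at caps, by Section 4.2. They agree at inner corners, because reflections in perpendicular lines commute. We obtain $k$ sites in $F^2$, each within distance $3$ of its run in the maximum norm.

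We claim that the site of a tile is a nearest site for every point $x$ in the closure of that tile. This site is within distance $2$ of $x$. By the spacing rules, any competitor belongs to the run of the tile or to a run that shares the endpoint nearer to $x$.

Extend the sides of the boxes of these runs to full lines. Each box is a cell of the resulting grid. Reflecting a box site from cell to cell produces a product set whose Voronoi diagram is this grid. All sites of these runs belong to the product set, except for the two extra sites of a cap and their reflections. This proves the claim away from caps.

At a cap, consider a point $x$ in the capped box or in another box of its run. Reflecting a cap site in one of the three free sides of the box does not bring it closer to $x$. The three cap sites divide the plane along the three rays, and the left sector contains all other boxes of the run. The claim follows here too.

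The reflection of the site of a tile in each of its sides is another site. Hence all sides of tiles are covered.

It remains to cover the long sides of the bars. Let $z$ be the point of the top side equidistant from $p$ and $q$. When all values are zero, $z$ is the origin. Then $p$, $q$, their reflections in the top side, and $s$ are at distance $R$ from $z$, and every other site is strictly farther away. For small values those other sites remain farther away than $p$. The site $s$ is no closer than $p$, because the test passes. So $p$ and $q$ are nearest sites for $z$.

At the left end of the top side, $p$ is as close as the site of the adjoining tile, so it is nearest there as well. It is therefore nearest on the whole segment from that end to $z$. The same holds for $q$ on the right. Since their reflections are sites, the top side is covered. The argument for the bottom side is identical, except that $s$ is strictly farther away. ∎

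A cover with $k$ sites satisfies the second hypothesis of Lemma 4.1. Combining Lemmas 3.2, 4.1 and 4.2 gives our main result.

**Theorem 4.3.** *Given a system $\Sigma$ of polynomial equations with integer coefficients, we can construct in polynomial time a tessellation $T$, with rational vertices and bounded edges, and an integer $k\le c(T)$ with the following property. For every field $F\subseteq\mathbb R$, the tessellation $T$ has a Voronoi cover of size $k$ over $F$ if and only if $\Sigma$ has a solution in $F$.*

### 4.5. Consequences

**Corollary 4.4.** *The Voronoi cover problem is $\exists\mathbb R$-complete. In particular, it is in NP only if $\mathrm{NP}=\exists\mathbb R$.*

**Proof.** Real solvability of polynomial systems is $\exists\mathbb R$-hard (see Schaefer and Štefankovič [15]), so Theorem 4.3 gives hardness.

A problem belongs to $\exists\mathbb R$ if it has real witnesses of polynomial length that a real RAM can verify in polynomial time [9, Theorem 2]. By Bishop [7, Corollary 1.6], a minimal cover of a tessellation with $n$ vertices has $O(n^{2.5})$ sites. We verify it by computing its Voronoi diagram. ∎

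**Corollary 4.5.** *For every real algebraic number $\vartheta$, there is a tessellation such that the coordinates of each of its minimal covers generate a field containing $\vartheta$.*

**Proof.** Choose an integer polynomial $f$ and a rational interval $[r,r']$ in which $\vartheta$ is its only root. Clear denominators and apply Theorem 4.3 to the system $f(x)=0$, $(x-r)(r'-x)=y^2$. It has a real solution, so $c(T)=k$. Every real solution has $x=\vartheta$. ∎

**Corollary 4.6.** *Deciding whether $c_{\mathbb Q}(T)\le k$ is equivalent, under computable many-one reductions, to deciding whether an integer polynomial has a rational zero.*

**Proof.** One direction is Theorem 4.3 with $F=\mathbb Q$. For the other, real quantifier elimination describes the $k$-tuples that form covers of $T$ by a computable Boolean combination of integer polynomial inequalities. A rational number is nonnegative exactly when it is a sum of four rational squares, and nonzero exactly when it has an inverse. Products and sums of squares then turn the description into a single equation. ∎

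Recent preprints of OpenAI [12] and of Bhargava and Burungale [6] show that no algorithm decides whether an integer polynomial has a rational zero. Granting that result, which none of our proofs uses, $c_{\mathbb Q}(T)$ is not computable.

Finally, we return to teaching with a permissible error area. Each example is labeled with the region that contains it.

**Corollary 4.7.** *For every pair $T,k$ constructed in Theorem 4.3, whether or not $\Sigma$ is solvable, there are sets of $k$ rational examples with which the nearest neighbor algorithm misclassifies an arbitrarily small area.*

**Proof.** Erase the three rays of the cap with $\delta=0$. The zero assignment passes every test, so the proof of Lemma 4.2 gives a rational cover $P_0$ of the remaining tessellation. Replace the site at the center of that cap, and its three reflections, by the cap sites for a small rational $t<0$ and their reflections. This gives $k$ sites.

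As $t\to0$, each new site tends to the site it replaces, and the three new sites inside the cap divide it correctly. Hence almost every point is eventually classified correctly.

The sites labeled with bounded regions tend to sites with bounded cells in $P_0$, which lie in the interior of its convex hull. So their cells stay within a fixed disk, and all errors lie in a fixed bounded set. By dominated convergence, the error area tends to zero. ∎

## 5. Finding rational covers

In this section we turn an arbitrary cover $P$ with $k$ sites into a rational one. As in Aloupis et al. [4] and Abdelkader et al. [1], the new sites are placed on circles centered on the edges. We obtain these circles by shrinking the empty circles of $P$.

Every vertex of $T$ has two noncollinear edges, so it is a Voronoi vertex of $P$. The Voronoi edges contained in the edges of $T$ therefore form a subdivision $K$ of the graph of $T$. It has $E\le3k$ edges and $f\le k$ bounded faces. Fix a spanning forest of $K$. It omits exactly $f$ edges.

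For a vertex $u$ of $K$, let $\rho_u$ be the squared distance from $u$ to $P$. For a small $\eta>0$, let $C_u$ be the circle about $u$ with squared radius $\rho_u-\eta$. Consider an edge $e=uv$ of $K$, and let $p$ be either of its two sites. For $\eta=0$, the circles $C_u$ and $C_v$ cross transversally at $p$. So for small $\eta$ they cross at a nearby point $p_e$.

We claim that $p_e$ is strictly outside $C_x$ for every other vertex $x$ of $K$. If $p$ is not a nearest site for $x$, this follows by continuity. Otherwise $x$ belongs to the Voronoi cell of $p$. Since $uv$ is a full side of that cell, $x$ is strictly on the same side of the line $uv$ as $p$. The function
$$h(y)=|p_e-y|^2-|p-y|^2+\eta$$
is affine in $y$, vanishes at $u$ and $v$, and is positive at $p$. Hence $h(x)>0$, which is the claim.

Fix $\eta$. All perturbations below are taken small compared with the margins in the claim.

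First move each vertex of $K$ that is not a vertex of $T$ along its edge of $T$ to a nearby rational point. Next adjust the circles along the forest. At a root, take a nearby circle about that vertex through a rational point. Rational points are dense on any circle that has a rational center and contains a rational point. So, having adjusted $C_u$, for each forest edge $e=uv$ leading to a child $v$ we can choose a rational point of $C_u$ near $p_e$. Let $C_v$ be the circle about $v$ through this point.

Now, for each edge $e=uv$ and each of its ends $u$, choose a rational point $p_{e,u}$ on $C_u$, near $p_e$ and not inside $C_v$. For a forest edge, the point already chosen serves for both ends. For any other edge, such points exist because the two circles cross transversally. The sites *belonging to* $e$ are these points and their reflections in the line of $e$. In total there are at most $2E+2f\le8k$ sites. All are rational, and none is inside any of the circles.

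To see that they form a cover, let $e=uv$ be an edge and let $s$ belong to a different edge. That edge misses one end of $e$, say $v$. At $u$, the site $p_{e,u}$ is at least as close as $s$, because it lies on $C_u$. At $v$ it is closer than $s$, because it lies almost on $C_v$, while $s$ is outside $C_v$ by a fixed margin. Thus $p_{e,u}$ is at least as close as $s$ along all of $e$. Every point of $e$ therefore has a nearest site belonging to $e$, and the reflection of that site is a second one.

Some loss is unavoidable. Let $T_0,k_0$ be the instance for the equation $x^2=2$, and let $T$ consist of $n$ widely separated copies of $T_0$. Lemmas 4.1 and 4.2 apply to each copy and give $c(T)=nk_0$. By Lemmas 4.1 and 3.2, a rational cover needs an extra site in the slots or bars of every copy. Hence $c_{\mathbb Q}(T)\ge n(k_0+1)$.

**Theorem 5.1.** *Every tessellation with rational vertices and bounded edges satisfies $c_{\mathbb Q}(T)\le8\,c(T)$. There is a constant $\kappa>1$ such that $c_{\mathbb Q}(T)\ge\kappa\,c(T)$ for some tessellations with $c(T)$ arbitrarily large.*

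## 6. Conclusion

A cover with one site per region is governed by linear algebra. We have shown that minimal covers in general can encode arbitrary polynomial equations, over every real field at once. For a teacher restricted to rational examples, finding the exact optimum is as hard as Hilbert's tenth problem over $\mathbb Q$, although that optimum is always within a factor of eight of the real one.

We do not know the best constant in Theorem 5.1. It would also be interesting to know whether Theorem 4.3 holds for concepts with only two labels, since our caps use vertices where three regions meet.
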